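# Order and chaos in the parameterized Douglas–Rachford splitting algorithm with large step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run behavior of the parameterized Douglas–Rachford method of Bian and Zhang when the step-size is unrestricted. Consider least squares under a sparsity constraint, with reflection parameter $\alpha\ge 3/2$. For every step-size, and for all data outside a closed set of codimension at least one, every orbit converges linearly to one of finitely many cycles. The bound $3/2$ is exact: below it, an open set of data gives chaotic or unbounded orbits. The positive result includes classical Douglas–Rachford splitting, and it extends to finite unions of polyhedra and to sparse feasibility problems.

**Key words.** parameterized Douglas–Rachford splitting, nonconvex optimization, large step-size, asymptotic periodicity, piecewise contraction

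**AMS subject classifications.** 90C26, 65K05, 37N40, 37B10

## 1. Introduction

Douglas–Rachford (DR) splitting minimizes a smooth function $f$ over a closed set $D$ by combining the proximal mapping of $f$ with the projector $P_D$. Aragón Artacho and Campoy [1] and Wang and Wang [18] replaced the factor $2$ in its reflections by a parameter $\alpha$. Bian and Zhang [4] carried this parameterized DR (PDR) method over to nonconvex problems. For a constraint set $D$, their iteration is
$$
u^{t+1}=\operatorname{prox}_{\gamma f}(x^t),\qquad v^{t+1}\in P_D\Big(\frac{\alpha u^{t+1}-x^t}{\alpha-1}\Big),\qquad x^{t+1}=x^t+v^{t+1}-u^{t+1}. \tag{1.1}
$$
Their convergence theory requires $3/2<\alpha\le2$ and $\gamma<\gamma_0$, with an explicit threshold $\gamma_0$. Their experiments on sparse problems, however, start at $50\gamma_0$ and $150\gamma_0$. This suggests a question.

*What does (1.1) do when the step-size is too large for it to converge, and does the number $3/2$ still mean anything there?*

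Existing results leave this open. For $\alpha=2$, Li and Pong [13] treated small steps. Themelis and Patrinos [16] found the tight step-size bound, with nonconvergent examples beyond it. For DR applied to two sets, local convergence and particular cycles appear in [3, 8], and a hyperplane with a two-point set is analyzed completely in [2]. For convex problems, Nilsson, Åkerman and Giselsson [14] characterized the two-step-size DR methods that always converge. Their condition, applied to (1.1), is $\alpha>3/2$. We know of no description of all large-step orbits for sparse problems, even when $\alpha=2$.

We show that $3/2$ separates order from chaos. For $\alpha\ge3/2$, every $\gamma>0$ and almost all least squares data, each orbit approaches one of finitely many cycles at a linear rate (Theorems 3.5 and 4.1). For every $1<\alpha<3/2$, this fails on an open set of data. Cycles of all lengths occur, and so do exceptional data with aperiodic orbits (Proposition 4.2).

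The proof starts from a norm in which (1.1) is a piecewise affine contraction. This alone is insufficient, since such maps can have positive entropy [11]. Typical periodicity of piecewise contractions is known on the interval [15, 6], for planar families [5], and in a topological sense in higher dimension [9]. The closest result is that of Gaivão and Pires [7], which assumes an entropy condition and transversality in the parameter. Neither is available for (1.1), where the data move all branches and all discontinuities at once. We follow the counting scheme of [6, 7], but we *prove* zero entropy by an algebraic argument, and we replace transversality by analytic continuation.

Section 2 collects preliminaries. Section 3 proves the general theorems, Section 4 treats the sparse problems of [4], and Section 5 concludes.

## 2. Notation and preliminaries

Throughout, $D\subseteq\mathbb R^n$ is a finite union of nonempty polyhedra. Let $E_i$, $i\in\mathcal I$, be the distinct affine hulls of their nonempty faces. Let $L_i$ be the linear subspace parallel to $E_i$. Write $\pi_i$ and $P_i$ for the orthogonal projections onto $E_i$ and $L_i$.

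**Definition 2.1** (labels and ties). The set of *labels* of $w\in\mathbb R^n$ is $\Lambda(w)=\{i:\pi_i(w)\in P_D(w)\}$. We call $w$ a *tie* if it has more than one label.

Each $v\in P_D(w)$ lies in the relative interior of a face, so $v=\pi_i(w)$ for some label $i$. The sets $\{w:i\in\Lambda(w)\}$ are closed, and hence so is the set of ties.

**Definition 2.2** (asymptotic periodicity). An iteration is *asymptotically periodic* if there are $\lambda<1$ and finitely many periodic orbits such that every orbit satisfies $\|x^t-\bar x^t\|=O(\lambda^t)$ for one of these periodic orbits $(\bar x^t)$. All starting points and all choices in $P_D$ are allowed. Fixed points count as periodic orbits.

**Definition 2.3** (thin set). A subset of an open set of $\mathbb R^d$ is *thin* if it is relatively closed and has Hausdorff dimension at most $d-1$. In particular, it is Lebesgue null and nowhere dense.

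Let $\sigma$ be the left shift on the compact space $\Omega=\mathcal I^{\mathbb Z}$. We use four standard facts; see [17] for the last two.

* **(F1)** The zero set of a nonzero real-analytic function on a connected open subset of $\mathbb R^d$ is thin. The complement of a real algebraic set of codimension at least two is connected. Consequently, if $m>\max_i\dim L_i$, the matrices in $\mathbb R^{m\times n}$ that are injective on every $L_i$ form a connected open set with thin complement.
* **(F2)** (Nullstellensatz) A family of complex polynomials has no common zero in $\mathbb C^n$ if and only if it generates the unit ideal.
* **(F3)** (Poincaré recurrence) A Borel subset of $\Omega$ that every forward $\sigma$-orbit visits only finitely often is null for every invariant probability measure.
* **(F4)** (Variational principle) For a nonempty closed invariant set $\Sigma\subseteq\Omega$, the exponential growth rate of the number of words of length $s$ in $\Sigma$ is the supremum, over invariant probability measures on $\Sigma$, of the conditional entropy of $\omega_0$ given $(\omega_t)_{t<0}$.

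## 3. Parameterized Douglas–Rachford splitting algorithm and its asymptotic periodicity

Let $f(u)=\frac12\langle u,Hu\rangle-\langle c,u\rangle$ up to a constant, with $H\succeq0$. Put $\beta=\alpha-1$.

**Algorithm 1** (PDR). Given $\gamma>0$ and $x^0$, repeat
$$
\begin{aligned}
u^{t+1}&=(I+\gamma H)^{-1}(x^t+\gamma c), & w^t&=(\alpha u^{t+1}-x^t)/\nu,\\
v^{t+1}&\in P_D(w^t), & x^{t+1}&=x^t+v^{t+1}-u^{t+1}.
\end{aligned}
$$

The choice $\nu=\beta$ gives (1.1), and we use it unless stated otherwise. The choice $\nu=1$ gives the regularized variant, called Method 2 in [4].

Set $K=\gamma H(I+\gamma H)^{-1}$ and $B=(\beta I-\alpha K)/\nu$. Then $w^t=w(x^t)$ and $x^{t+1}=\varphi_i(x^t)$ for some $i\in\Lambda(w^t)$, where
$$
w(x)=Bx+\frac{\alpha\gamma}{\nu}(I-K)c,\qquad \varphi_i(x)=Kx-\gamma(I-K)c+\pi_i(w(x)). \tag{3.1}
$$
The linear part of $\varphi_i$ is $T_i=K+P_iB$. In place of a merit function, we use a norm in which all these branches contract. The next lemma is a quadratic counterpart of the Lyapunov analysis in [14].

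**Lemma 3.1** (Common contracting norm). *Suppose that either*

*(a) $\nu=\beta$, $\alpha\ge3/2$, and $\ker H\cap L_i=\{0\}$ for all $i$; or*

*(b) $\nu=1$ and $0<\alpha<2$.*

*Then $N=I-K^2-KB$ is positive definite, and every $T_i$ is a strict contraction for $\|x\|_N^2=\langle x,Nx\rangle$.*

*Proof.* Work in an orthonormal eigenbasis of $H$. On a given basis vector, let $k\in[0,1)$, $\ell$ and $a$ be the eigenvalues of $K$, $B$ and $N$, and put $\mu=k+\ell$. In case (a), $\mu=1-k/\beta\in(-1,1]$, with $\mu=1$ only when $k=0$. In case (b), $\mu=\beta(1-k)\in(-1,1)$. In both cases $a=1-k\mu>0$.

Let $v=P_iBx$, so that $\langle v,v-Bx\rangle=0$. Adding twice this quantity gives
$$
\|x\|_N^2-\|Kx+v\|_N^2=\sum_j\big[a_j(1-k_j^2)x_j^2-2(a_jk_j+\ell_j)x_jv_j+(2-a_j)v_j^2\big].
$$
Each bracket is a quadratic form with positive leading coefficient and determinant
$$
a(1-k^2)(2-a)-(ak+\ell)^2=a^2-\ell^2=(1-k^2)(1-\mu^2).
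$$
It is therefore positive definite, except when $k_j=0$ in case (a), where it equals $(x_j-v_j)^2$. In case (b) the sum vanishes only at $x=0$. In case (a) it vanishes only if $x=v\in\ker H\cap L_i$, so again $x=0$. Compactness of the unit sphere completes the proof. ∎

Now keep $D$ fixed and let $(\alpha,\gamma,H,c)$ depend real-analytically on $\theta$ in a connected open set $\Theta\subseteq\mathbb R^d$. Suppose that one case of Lemma 3.1 holds throughout $\Theta$. For any $\omega\in\Omega$, whether or not the algorithm can produce it, define
$$
x_\omega(\theta)=\lim_{s\to\infty}\varphi_{\omega_{-1}}\circ\cdots\circ\varphi_{\omega_{-s}}(0),\qquad w_\omega(\theta)=w(x_\omega(\theta)).
$$
These depend only on $\theta$ and the past $(\omega_t)_{t<0}$, and $x_{\sigma\omega}=\varphi_{\omega_0}(x_\omega)$.

Near any $\theta_0$, the coefficients in (3.1) extend holomorphically to a complex ball on which $\|T_i(\theta)\|_{N(\theta_0)}\le\lambda<1$. The limit is uniform there. Thus $w_\omega(\theta)$ is analytic in $\theta$ and jointly continuous in $(\theta,\omega)$. For any polynomial $p$ and multi-index $\zeta$, Cauchy's estimates on a smaller ball give
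$$
|\partial^\zeta(p\circ w_\omega)|\le C,\qquad |\partial^\zeta(p\circ w_\omega-p\circ w_{\omega'})|\le C\lambda^s \tag{3.2}
$$
whenever $\omega$ and $\omega'$ agree at times $-s,\dots,-1$. The constant does not depend on $\omega,\omega'$ or $s$.

**Assumption 3.2** (No persistent tie). There is a finite set $\mathcal P$ of real polynomials on $\mathbb R^n$ with the following property. Whenever $w_\omega(\theta)$ is a tie, some $p\in\mathcal P$ satisfies $p(w_\omega(\theta))=0$ and $p\circ w_\omega\not\equiv0$ on $\Theta$.

**Theorem 3.3** (Asymptotic periodicity in analytic families). *In this setting, under Assumption 3.2, Algorithm 1 is asymptotically periodic for all $\theta$ outside a thin subset of $\Theta$. For these $\theta$, the label sequence of every orbit is eventually periodic.*

**Remark 3.4.** To verify $p\circ w_\omega\not\equiv0$, one parameter value suffices. It may depend on $\omega$ and may lie far from the problem being solved.

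*Proof.* Let
$$
\Sigma(\theta)=\{\omega:\ \omega_t\in\Lambda(w_{\sigma^t\omega}(\theta))\text{ for all }t\in\mathbb Z\}.
$$
This set is shift-invariant, and its graph is closed in $\Theta\times\Omega$. Since $\Omega$ is compact, the set
$$
\mathcal E=\{\theta:\ w_\omega(\theta)\text{ is a tie for some }\omega\in\Sigma(\theta)\}
$$
is closed in $\Theta$. We show in four steps that it is the required thin set.

**Step 1.** *At generic parameters, ties are null for every invariant measure.*

Let $\mathcal R$ be the ring of analytic functions on $\Theta$ generated by $\mathbb Q$, the coefficients of the affine maps (3.1), and the coefficients of the members of $\mathcal P$. It is a countable integral domain. Call $\theta$ *generic* if no nonzero member of $\mathcal R$ vanishes there. By (F1), the nongeneric parameters have Hausdorff dimension at most $d-1$.

Evaluation at a generic parameter embeds the fraction field $\mathbb F$ of $\mathcal R$ in $\mathbb C$. A family of polynomials over $\mathbb F$ generates the unit ideal after such an embedding if and only if it does so over $\mathbb F$. Indeed, an identity $\sum g_jq_j=1$ with prescribed degrees is a linear system over $\mathbb F$ for the coefficients of the $g_j$. By (F2), a polynomial system over $\mathcal R$ that has a complex solution at one generic parameter has one at every generic parameter.

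Fix generic $\theta_0,\theta_1$, a polynomial $p\in\mathcal P$ and $\eta>0$. Put
$$
Y=\{\omega\in\Omega:\ p(w_\omega(\theta_0))=0,\ |p(w_\omega(\theta_1))|\ge\eta\}.
$$
Suppose that $\sigma^t\omega\in Y$ for all $t$ in an infinite set $J\subseteq\mathbb N$. Consider the system
$$
p\big(w(\varphi_{\omega_{t-1}}\circ\cdots\circ\varphi_{\omega_0}(x))\big)=0,\qquad t\in J.
$$
It has coefficients in $\mathcal R$, and at $\theta_0$ it is solved by $x_\omega(\theta_0)$. Hence at $\theta_1$ it has a solution $z\in\mathbb C^n$. The branches also contract $\mathbb C^n$, so at $\theta_1$,
$$
\varphi_{\omega_{t-1}}\circ\cdots\circ\varphi_{\omega_0}(z)-x_{\sigma^t\omega}(\theta_1)\to0.
$$
Both sequences are bounded. It follows that $p(w_{\sigma^t\omega}(\theta_1))\to0$ along $J$, contradicting the definition of $Y$.

By (F3), $Y$ is null for every invariant probability measure. Let $\theta_1$ range over a countable dense set of generic parameters, $p$ over $\mathcal P$, and $\eta$ over the positive rationals. By Assumption 3.2, the resulting sets $Y$ cover $\{\omega:w_\omega(\theta_0)\text{ is a tie}\}$. That set is therefore null as well.

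**Step 2.** *Few label words occur near a generic parameter.*

Let $\theta_0$ be generic, and take $\lambda\in(0,1)$ as in (3.2). For any invariant probability measure on $\Sigma(\theta_0)$, Step 1 gives $\Lambda(w_\omega(\theta_0))=\{\omega_0\}$ almost surely. Thus the past determines $\omega_0$. By (F4), for each $\varepsilon>0$ there is $s$ such that $\Sigma(\theta_0)$ has at most $\lambda^{-\varepsilon s}$ words of length $s$.

By compactness and the closed graph of $\Sigma$, there is a neighborhood $U$ of $\theta_0$ such that, for $\theta\in U$, every word of length $s$ in $\Sigma(\theta)$ occurs in $\Sigma(\theta_0)$. Cutting longer words into blocks, we find that
$$
\bigcup_{\theta\in U}\Sigma(\theta)\ \text{ has at most }\lambda^{-\varepsilon js}\text{ words of length }js,\qquad j\ge1. \tag{3.3}
$$

**Step 3.** *The set $\mathcal E$ is thin.*

If $\theta\in\mathcal E$, then for some $\omega\in\Sigma(\theta)$ and $p\in\mathcal P$, the function $p\circ w_\omega$ has a zero of finite order at $\theta$. Hence there are a multi-index $\zeta$, a coordinate $l$ and an integer $q\ge1$ such that $h_\omega=\partial^\zeta(p\circ w_\omega)$ satisfies
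$$
h_\omega(\theta)=0,\qquad |\partial_lh_\omega(\theta)|\ge1/q. \tag{3.4}
$$
There are countably many choices of $(p,\zeta,l,q)$, so we may fix one. Let $\mathcal E'$ be the set of $\theta$ for which (3.4) holds with some *witness* $\omega\in\Sigma(\theta)$.

Take $\theta_0,\varepsilon,s,U$ as in Step 2. Choose an open cube $Q\subseteq U$ around $\theta_0$ on which (3.2) holds and every $\partial_lh_\omega$ oscillates by less than $1/(2q)$.

Put $\rho=\lambda^{js}$. Group the witnesses of points of $\mathcal E'\cap Q$ according to their symbols at times $-js,\dots,-1$. By (3.3), there are at most $\rho^{-\varepsilon}$ groups. Choose one witness $\hat\omega$ from each. Then $|\partial_lh_{\hat\omega}|\ge1/(2q)$ on $Q$. By (3.2), all points witnessed by this group lie in
$$
\{\theta\in Q:\ |h_{\hat\omega}(\theta)|\le C\rho\}.
$$
The functions $h_\omega$ are uniformly Lipschitz. So this set has height $O(\rho)$ in each column of width $\rho$ parallel to the $l$-th axis, and it is covered by $O(\rho^{-(d-1)})$ cubes of side $\rho$. Letting $j\to\infty$ gives $\dim_H(\mathcal E'\cap Q)\le d-1+\varepsilon$.

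Countably many such cubes $Q$ cover the generic parameters, and the remaining parameters have dimension at most $d-1$. Since $\varepsilon$ is arbitrary, $\dim_H\mathcal E\le d-1$.

**Step 4.** *Outside $\mathcal E$, every orbit approaches a cycle.*

This argument is standard; compare [7, 9]. Fix $\theta\notin\mathcal E$. There is $s$ such that any two members of $\Sigma(\theta)$ agreeing at times $-s,\dots,-1$ also agree at time $0$. Otherwise compactness would give two members with the same past and different symbols at time $0$, which is a tie.

Let $(x^t)$ be an orbit with labels $(i_t)$. It is bounded by Lemma 3.1. Suppose that $t_j\to\infty$ and $i_{t_j+t}\to\omega_t$ for every $t\in\mathbb Z$. Contraction gives $x^{t_j+t}\to x_{\sigma^t\omega}$, so $\omega\in\Sigma(\theta)$. Consequently, for all large $t$, the word $(i_{t-s},\dots,i_t)$ occurs in $\Sigma(\theta)$.

From then on, each label is a fixed function of the preceding $s$ labels. The labels are thus eventually periodic, with period at most $|\mathcal I|^s$. The composition of the branches over one period is a contraction, so the orbit converges linearly to the periodic sequence determined by these labels. By closedness of the label regions, that sequence is an orbit. Only finitely many such orbits arise. ∎

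We now apply the theorem to $f(u)=\frac12\|Au-b\|^2$, for which $H=A^TA$ and $c=A^Tb$.

**Theorem 3.5** (Least squares over a union of polyhedra). *Let $D$ have dimension $r$, and let $m>\min\{2r,n\}$. Fix any $\alpha\ge3/2$ and any $\gamma>0$. Then (1.1) is asymptotically periodic for all $(A,b)\in\mathbb R^{m\times n}\times\mathbb R^m$ outside a thin set.*

For a finite set $D$, as in binary least squares, every $m\ge1$ is allowed.

*Proof.* Let $\Theta$ consist of the pairs $(A,b)$ with $A$ injective on every $L_i$. Since $m>r$, (F1) shows that $\Theta$ is connected and has thin complement. Lemma 3.1(a) holds on $\Theta$.

Every tie is a zero of one of the nonzero polynomials $\operatorname{dist}(\cdot,E_i)^2-\operatorname{dist}(\cdot,E_j)^2$, $i\ne j$. It therefore suffices to show that each map $w_\omega:\Theta\to\mathbb R^n$ is onto.

Fix $\omega$ and $y\in\mathbb R^n$. Choose an $r$-dimensional subspace $W_1$ with $W_1^\perp\cap L_i=\{0\}$ for all $i$, and put
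$$
W=W_1+\operatorname{span}(E_{\omega_{-1}}-y).
$$
Let $\Pi$ be the orthogonal projector onto $W$. Since $\dim W\le\min\{2r+1,n\}\le m$, we can choose $A$ with $A^TA=(\beta/\gamma)\Pi$. Set $b=Ay$. Then $(A,b)\in\Theta$, and (3.1) gives
$$
K=(\beta/\alpha)\Pi,\qquad w(x)=(I-\Pi)x+\Pi y.
$$
Moreover, $(I-\Pi)x_\omega=(I-\Pi)v$ for some $v\in E_{\omega_{-1}}$. As $v-y\in W$, we obtain $w_\omega(A,b)=y$. ∎

## 4. Applications

In this section $1\le r<n$, $0<R\le\infty$, and
$$
D=\{v\in\mathbb R^n:\ \|v\|_0\le r,\ \|v\|_\infty\le R\}.
$$
The experiments in [4] use $R=10^6$. We regard $D$ as a union of boxes indexed by the supports of size $r$. Each $\pi_i$ replaces a coordinate $w_j$ by $0$, $w_j$ or $\pm R$.

A projection onto $D$ keeps $r$ entries of largest modulus and clips them to $[-R,R]$. Hence at a tie, either the $r$-th and $(r+1)$-st largest moduli agree, or some $|w_j|=R$.

We shall repeatedly use problems in which one coordinate decouples. Suppose that $\nu=\beta$, $He_j=he_j$ with $h>0$, and $c_j=hy$. Put
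$$
k=\frac{\gamma h}{1+\gamma h},\qquad \mu=1-\frac k\beta.
$$
Then $w_j=y+(\mu-k)(x_j-y)$ and $x_j^+=k(x_j-y)+v_j$. Therefore
$$
w_j^+=kw_j+(\mu-k)v_j+(1-\mu)y. \tag{4.1}
$$
If $k\le\beta$, so that $0\le\mu<1$, then for each fixed $\omega$,
$$
\frac{\partial w_\omega}{\partial y}=(1-\mu)(1+s_1+s_1s_2+\cdots)\,e_j\ne0, \tag{4.2}
$$
where each $s_t\in\{k,\mu\}$ is determined by $\omega_{-t}$.

### 4.1. Sparsity constrained least squares problems

**Theorem 4.1** (The threshold $3/2$). *Let $f(u)=\frac12\|Au-b\|^2$ with $A\in\mathbb R^{m\times n}$ and $m>r$. Fix any $\gamma>0$.*

*(i) If $\alpha\ge3/2$, then (1.1) is asymptotically periodic for all $(A,b)$ outside a thin set.*

*(ii) If $1<\alpha<3/2$ and $R<\infty$, there is a nonempty open set of data for which (1.1) has positive topological entropy and uncountably many bounded orbits that approach no cycle.*

*(iii) If $1<\alpha<3/2$ and $R=\infty$, there is a nonempty open set of data for which some orbit diverges exponentially.*

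Here positive entropy means that, for some $\eta>0$, a fixed bounded set contains exponentially many orbits that are pairwise $\eta$-separated within their first $t$ steps. The orbits constructed in (ii) and (iii) meet no ties.

*Proof of (i).* Let $\Theta$ consist of the data for which every $r$ columns of $A$ are independent. Then (F1) and Lemma 3.1(a) apply. Let $\mathcal P$ consist of $w_j\pm w_l$ for $j\ne l$, together with $w_j\pm R$ if $R<\infty$.

Take a member of $\mathcal P$, and order the coordinates so that it involves $w_1$. Choose
$$
A=\begin{pmatrix}\sqrt h&0\\0&A'\end{pmatrix},\qquad b=\sqrt h\,y\,e_1,
$$
where every $r$ columns of $A'$ are independent. This is possible because $m-1\ge r$. For small $h$ we have $k\le\beta$. By (4.2), the chosen polynomial evaluated at $w_\omega$ is a nonconstant function of $y$, for every $\omega$. Thus Assumption 3.2 holds, and Theorem 3.3 applies. ∎

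*Proof of (ii).* We construct one chaotic instance and then perturb it.

**Step 1.** *An expanding interval map.*

Put $q=\lceil1/\beta\rceil$. Since $\beta<1/2$, we can choose $k<1$ so close to $1$ that $a=k/\beta-1$ satisfies $k^qa>1$. Note that $1<a<q$.

Take $A$ with orthogonal columns. Give coordinate $1$ this value of $k$, so that $\mu=-a$, and choose its $y$ by $(1-\mu)y=(1-\mu)R-R/2$. For $2\le j\le r$, take $\gamma h=\beta$ and $y=2R$, so that $w_j\equiv2R$. Let the remaining columns be zero. Start all coordinates other than the first at zero.

Write $w_1=R+Rz/2$. As long as $z\ge-1$, the selected support is $\{1,\dots,r\}$, and (4.1) becomes
$$
z^+=F(z)=\begin{cases}-az-1,&z\le0,\\ kz-1,&z\ge0.\end{cases}
$$
The interval $J=[-1,a-1]$ is invariant. Each step from $z\ge0$ lowers $z$ by at least $1$, so any $q$ consecutive iterates include a negative one. Hence $|(F^q)'|\ge k^qa>1$ along orbits that avoid $0$.

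**Step 2.** *A horseshoe.*

Choose a multiple $s$ of $q$ such that $|(F^s)'|\ge9$ outside the finite set
$$
Z=\{z\in J:\ F^t(z)=0\text{ for some }0\le t<s\}.
$$
Divide $J$ into closed intervals of equal length $\delta$, each containing at most one point of $Z$. In the interior of each, choose a closed interval of length $\delta/3$ that misses $Z$. Call these disjoint intervals $J_1,\dots,J_M$.

Each $F^s(J_i)$ is a subinterval of $J$ of length at least $3\delta$, so it contains at least two of the $J_l$. Draw an arrow $i\to l$ when $F^s(J_i)\supseteq J_l$. By nested compactness, every infinite path is followed by an orbit of $F^s$. The corresponding $F$-orbits stay a uniform distance from $0$. They give uniformly bounded PDR orbits $(x^t)$ whose labels $i_t$ are unique and are unchanged by uniformly small changes of $w^t$.

**Step 3.** *Perturbation.*

The matrices $T_{i_t}$ are diagonal. Their products expand the first coordinate and contract the others, at exponential rates independent of the path. So the operator
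$$
(\Delta_t)_{t\ge0}\mapsto(\Delta_{t+1}-T_{i_t}\Delta_t)_{t\ge0}
$$
on bounded sequences has a uniformly bounded linear right inverse. It is obtained by solving the first coordinate backward from infinity and the others forward from zero.

Let $\varphi_i'$ be the branches for nearby data. The contraction principle solves
$$
\Delta_{t+1}-T_{i_t}\Delta_t=(\varphi'_{i_t}-\varphi_{i_t})(x^t+\Delta_t)
$$
with $\sup_t\|\Delta_t\|$ small, uniformly over all paths. Thus $(x^t+\Delta_t)$ is an orbit for the new data, with the same labels. At times $0,s,2s,\dots$, its $z$-coordinate follows the prescribed path through fixed disjoint closed neighborhoods of the $J_l$.

There are at least $2^j$ paths of length $j$, so the entropy is at least $(\log2)/s$. Uncountably many paths are not eventually periodic, and their orbits approach no cycle. ∎

*Proof of (iii).* Let $S=\{1,\dots,r\}$ and $\xi=r^{-1/2}\sum_{j\in S}e_j$. Take $A^TA=h\xi\xi^T$ with $k=\gamma h/(1+\gamma h)>2\beta$. Then $T_S\xi=\mu\xi$ with $\mu<-1$, the other eigenvalues of $T_S$ lie in $\{0,1\}$, and $B\xi=(\mu-k)\xi$.

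For nearby data, $T_S$ therefore has a real eigenpair $(\mu',\xi')$ with $\mu'<-1$, such that the entries of $B\xi'$ on $S$ strictly dominate the others in modulus. If $u^*$ minimizes $f$ on $L_S$, then $x^*=u^*+\gamma\nabla f(u^*)$ is fixed by $\varphi_S$. For large $M$, the sequence $x^*+M(\mu')^t\xi'$ always has label $S$. It is the required orbit. ∎

In part (i), neither the cycles nor the exceptional set can be removed. The proof below embeds the classical dynamics of two-branch contractions [10, 12] into the algorithm.

**Proposition 4.2** (Long cycles and aperiodic orbits). *Let $m=n=2$, $r=1$, $R=\infty$, $\alpha\ge3/2$ and $\gamma>0$. For each $q\ge2$, a nonempty open set of data has an attracting cycle of least period $q$. Some data have a bounded orbit that meets no tie and approaches no cycle. Both occur with $\gamma\|A\|^2$ arbitrarily close to $\alpha-1$.*

*Proof.* Take $A$ diagonal, with $\gamma h_2=\beta$, so that $w_2\equiv y_2$. For coordinate $1$, choose any $k\in(\beta/\alpha,\min\{\beta,1\})$ and put $y_1=1/(1-\mu)$. Then $0<\mu<k<1$, and $\gamma\|A\|^2\to\beta$ as $k\downarrow\beta/\alpha$. For $w_1,y_2>0$, (4.1) reads
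$$
w_1^+=1+kw_1\ \text{ if }w_1<y_2,\qquad w_1^+=1+\mu w_1\ \text{ if }w_1>y_2.
$$
Every initial value of $w_1$ is attainable, because $\mu\ne k$.

For $0<\rho<1$, define the nondecreasing function
$$
\Psi(s)=\sum_{j\ge0}k^j(\mu/k)^{\lceil j\rho-s\rceil},\qquad 0\le s<1.
$$
Shifting the summation index shows that $\Psi(s+\rho\bmod1)$ equals $1+k\Psi(s)$ if $s<1-\rho$, and equals $1+\mu\Psi(s)$ otherwise.

If $\rho$ is irrational, $\Psi$ has a dense set of jumps and is strictly increasing. Take $y_2=\Psi(1-\rho)$, and take $s$ whose rotation orbit avoids $1-\rho$. Then $w_1^t=\Psi(s+t\rho\bmod1)$ gives an orbit with no ties and infinitely many cluster points.

If $\rho=1/q$, then $\Psi(0)<\Psi(1/q)<\dots<\Psi(1-1/q)$. Choosing $y_2$ strictly between the last two values gives a cycle of least period $q$ with no ties. By Lemma 3.1, it is attracting and persists for nearby data. ∎

For $\alpha=2$, these examples lie arbitrarily close to the convergence range $\gamma\|A\|^2<1$ of [16].

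### 4.2. Nonconvex feasibility problem

Let $C=\{u:Au=A\tilde x\}$, where $A$ has full row rank, and let $f=\frac12\operatorname{dist}(\cdot,C)^2$. Now $H=A^T(AA^T)^{-1}A$ and $c=H\tilde x$. For sparse $\tilde x$ these data are special, so a separate argument is needed.

**Theorem 4.3** (Planted solutions). *Let $r<m<n$, $R=\infty$ and $\alpha\ge3/2$. Let $\tilde x$ range over the vectors supported in a fixed set $S$ with $|S|\ge r$. Then (1.1) is asymptotically periodic for all $(\gamma,A,\tilde x)$ outside a thin set.*

*For each fixed $\gamma$ with $\gamma/(1+\gamma)\le\alpha-1$, the same holds for all $(A,\tilde x)$ outside a thin set. When $\alpha=2$, this covers every $\gamma>0$.*

*Proof.* Let $\Theta$ consist of the parameters for which $A$ has full row rank and every $r$ columns are independent. The excluded set is algebraic of codimension at least two, so $\Theta$ is connected. Lemma 3.1(a) applies. Let $\mathcal P$ consist of $w_j$ and $w_j\pm w_l$ for $j\ne l$. At a tie $w=w_\omega(\theta)$, the $r$-th and $(r+1)$-st largest moduli agree.

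If their common value is zero, then $w$ has fewer than $r$ nonzero entries. Hence $w_j=0$ for some $j\in S$. Use the block matrix from the proof of Theorem 4.1(i) to decouple coordinate $j$, with $h=1$ and $y=\tilde x_j$. If $\gamma$ is variable, choose it so that $k\le\beta$. If it is fixed, this inequality is assumed. By (4.2), $(w_\omega)_j\not\equiv0$.

Otherwise $w_j=\epsilon w_l\ne0$ for some $j\ne l$ and some sign $\epsilon$. Let $G$ reverse the sign of coordinate $j$. The substitution $(A,\tilde x)\mapsto(AG,G\tilde x)$ preserves $\Theta$ and conjugates every branch by $G$. It therefore replaces $w_\omega$ by $Gw_\omega$. If $(w_\omega)_j\equiv\epsilon(w_\omega)_l$, then also $-(w_\omega)_j\equiv\epsilon(w_\omega)_l$, contradicting $w_j\ne0$.

Assumption 3.2 holds in both cases, and Theorem 3.3 applies. ∎

Hesse, Luke and Neumann [8] asked what happens when the sparsity level is chosen too small. The case $|S|>r$ answers this for the DR method in the damped form of [13, 4].

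### 4.3. Regularized least squares with fixed data

For the regularized variant, the data can be fixed in advance. It is enough to vary the two parameters of the algorithm.

**Theorem 4.4** (Typical algorithm parameters). *Let $R=\infty$ and $f(u)=\frac12\|Au-b\|^2$. Suppose that the entries of $A^Tb$ have distinct moduli. Then Algorithm 1 with $\nu=1$ is asymptotically periodic for all $(\alpha,\gamma)\in(0,2)\times(0,\infty)$ outside a thin set.*

*Proof.* Lemma 3.1(b) holds on the whole parameter set. Take $\alpha=1$ and let $\gamma\to0$. By (3.1), $B=-K=O(\gamma)$, $T_i=O(\gamma)$ and $\varphi_i(0)=O(\gamma)$. Hence, for every $\omega$,
$$
x_\omega=O(\gamma),\qquad w_\omega=\gamma A^Tb+O(\gamma^2).
$$
No function $(w_\omega)_j\pm(w_\omega)_l$ with $j\ne l$ vanishes identically, so Theorem 3.3 applies. ∎

## 5. Concluding remarks

The number $3/2$ enters [4] through an estimate for small step-sizes. For sparse least squares, it is also the exact threshold for regular behavior at arbitrary step-sizes. When $\alpha\ge3/2$ and the data have a density, almost surely every run either converges linearly or approaches a nontrivial cycle at a linear rate. In the first case the limit of $u^t$ satisfies $u\in P_D\big(u-\frac{\gamma}{\alpha-1}\nabla f(u)\big)$ and is stationary. Below $3/2$, chaos or divergence persists under perturbation of the data.

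Our proof gives no bound on the time before the labels become periodic, and Proposition 4.2 rules out a bound on the period in terms of dimension alone. The results do not cover the undamped limit $\gamma=\infty$, where strict contraction is lost. Nor do they cover rank constraints, which are not finite unions of polyhedra.
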